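\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}

\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\Er}{\operatorname{Er}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\sr}{{}^{s}r}
\newcommand{\sF}{\overline{|\nabla F|}{}}

\title{Proximal Slopes and the Modulus of\\ Nonlinear Metric Subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kruger proved that the modulus of nonlinear metric subregularity of a set-valued
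mapping equals a nonlocal slope and is bounded below by local ones. We strengthen
this theorem in complete metric spaces. The constant lower bound on the slopes is
replaced by a function $\sigma(m)$ of the curvature $m$ of a quadratic minorant,
and the modulus is shown to be at least an explicit integral functional of
$\sigma$. Constant functions give back the known theorem. The new local estimate
dominates the strict slope and its modified version, can be positive when both
vanish, and is attained for every $\sigma$ for which it is positive and finite.
For a $C^2$ inequality in a Hilbert space it is exact: the squared modulus of
H\"older subregularity of order $1/2$ equals the squared strict slope plus half
the negative part of the lowest spectral value of the Hessian.
\end{abstract}

\section{Introduction}

Metric subregularity bounds the distance to the solution set of an inclusion
$\by\in F(x)$ by a function of the residual. Since the work of Ioffe \cite{Iof00}
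and Az\'e and Corvellec \cite{AzeCor04}, slopes have been the usual means of
verifying it. Extending his treatment of the linear case \cite{Kru15}, Kruger
\cite[Theorems 4.1 and 5.1, Proposition 4.1]{Kru16} showed that, when the residual
is measured by a function $g$, the modulus satisfies
\begin{equation}\label{kr}
\sr_g[F]=\sF^{\diamond}_g\ \ge\ \sF^{+}_g\ \ge\ \sF_g .
\end{equation}
The definitions are recalled in the next section. The first slope in \eqref{kr}
is nonlocal. The other two are the ones that can be computed, and they give only
lower bounds.

Nonlinear slope conditions were later developed in
\cite{ZheZhu16,AzeCor17,KLYZ19} and unified by Cuong and Kruger \cite{CuoKru22}.
The local conditions in these articles are of first order. They treat a ridge or
a saddle of the residual in the same way as a local minimum, although a ridge or a
saddle does not obstruct descent. Such a point can be exempted from the test by
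comparing its residual with its distance to the solution set
\cite[Theorem 3.2]{CuoKru22}, but this distance is the quantity to be estimated.

It is known that second-order information can help. Sufficient conditions for
error bounds involving second-order derivatives were given by Ng and Zheng
\cite{NgZhe00}, Wu and Ye \cite{WuYe03} and Huang and Ng \cite{HuaNg04}; for
subregularity of constraint systems, see Gfrerer \cite{Gfr11} and Ngai and Tinh
\cite{NgaTin15}. On the other hand, Rebjock and Boumal \cite{RebBou23} showed that
near a local minimizer of a $C^2$ function, first-order information already
determines the quadratic growth constant. To our knowledge, the best estimate of
the modulus that follows from slope and curvature \emph{together} has not been
determined.

This article gives such an estimate. For each $m>0$ we introduce a \emph{proximal
$m$-slope}. It is finite only at points where the squared residual has a local
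quadratic minorant with curvature at most $m$, and it is never smaller than the
ordinary slope. Let $\sigma$ be a nonincreasing function of $m$. Suppose that at
each nearby point with a small positive residual, either the nonlocal slope is at
least $\sigma(0+)$, or the proximal $m$-slope is at least $\sigma(m)$ for all $m$.
We prove (Theorems~\ref{T1} and \ref{T2}) that
\begin{equation}\label{main}
\sr_g[F]^2\ \ge\ \lim_{m\to\infty}\
m\exp\left(-\int_0^m\frac{dt}{t+\sigma(t)^2}\right),
\end{equation}
and that the supremum over all such $\sigma$ gives equality. If
$\sigma\equiv\gamma$, the right-hand side is $\gamma^2$, and the lower bounds for
the modulus in \eqref{kr} follow. Nonconstant functions give the following.
\begin{itemize}
\item There are two new local slopes, which lie between the modulus and the
respective local slopes in \eqref{kr}. One consequence is the inequality
$\sr_g[F]^2\ge\sF_g^{\,2}+b$, where $b\ge0$ measures the negative curvature of the
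squared residual (Theorem~\ref{T2}).
\item The functional in \eqref{main} is the best possible one. Whenever it is
positive and finite, it is attained by a mapping from $\R^2$ to $\R$
(Theorem~\ref{T3}).
\item For $C^2$ inequalities in Hilbert spaces and H\"older order $1/2$, equality
$\sr_g[F]^2=\sF_g^{\,2}+b$ holds (Theorem~\ref{T4}). This identifies the gap
between the two ends of \eqref{kr}, and yields the exact modulus for equations of
corank one.
\end{itemize}
The local estimates are not exact for all mappings. Remark~\ref{R3} shows that
this cannot be expected even for $C^{1,1}$ data.

Section~\ref{S2} fixes notation and recalls the slopes in \eqref{kr}.
Section~\ref{S3} contains the core result, which is stated for error bounds of a
function. In Section~\ref{S4} we transfer it to set-valued mappings, compare it
with \eqref{kr} and prove its optimality. Section~\ref{S5} deals with $C^2$ data,
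and Section~\ref{S6} concludes.

\section{Preliminaries}\label{S2}

Throughout, $X$ and $Y$ are metric spaces, $F:X\rightrightarrows Y$,
$(\bx,\by)\in\gph F$, and $g:Y\to\R_+$ satisfies $g(\by)=0$. We write
$t_+:=\max\{t,0\}$ and use the conventions $\inf\emptyset=\infty$, $1/\infty=0$
and $e^{-\infty}=0$. One-sided limits of a monotone function $\sigma$ are denoted
by $\sigma(m\pm)$. Hilbert spaces are real.

The mapping $F$ is \emph{metrically $g$-subregular} at $(\bx,\by)$ if the modulus
\[
\sr_g[F]:=\liminf_{\substack{x\to\bx\\ x\notin F^{-1}(\by),\ y\in F(x)}}
\frac{g(y)}{d(x,F^{-1}(\by))}
\]
is positive. The reference point is fixed and is omitted from the notation. The
choice $g(y)=\varphi(d(y,\by))$ gives $\varphi$-subregularity, and
$\varphi(t)=t^q$ gives H\"older subregularity of order $q$.

For $\rho>0$, let $d_\rho((x,y),(u,v)):=\max\{d(x,u),\rho\,d(y,v)\}$. For distinct
points $(x,y)$ and $(u,v)$ of $\gph F$, consider the quotient
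\[
\frac{[g(y)-g(v)]_+}{d_\rho((x,y),(u,v))}.
\]
Its upper limit as $(u,v)\to(x,y)$ is denoted by $|\nabla F|_{g,\rho}(x,y)$, and
its supremum over $(u,v)$ by $|\nabla F|^\diamond_{g,\rho}(x,y)$. Local slopes at
isolated points are zero. The slopes $\sF_g$, $\sF_g^+$ and $\sF_g^\diamond$ of
\cite{Kru16} result from applying the operation
\begin{equation}\label{op}
\lim_{\rho\downarrow0}\
\inf_{\substack{d(x,\bx)<\rho,\ d(y,\by)<\rho\\ (x,y)\in\gph F,\ x\notin F^{-1}(\by)}}
\end{equation}
to $|\nabla F|_{g,\rho}(x,y)$, to
$\max\{|\nabla F|_{g,\rho}(x,y),\,g(y)/d(x,\bx)\}$ and to
$|\nabla F|^\diamond_{g,\rho}(x,y)$, respectively.

Besides the Ekeland variational principle, we use the Borwein--Preiss principle
\cite{BorPre87} in the metric form due to Li and Shi \cite{LiShi00}; see
\cite[Theorem 2.5.2]{BorZhu05}.

\begin{lemma}[Borwein--Preiss principle]\label{BP}
Let $X$ be complete, let $\Phi:X\to\R\cup\{\infty\}$ be lower semicontinuous and
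bounded below, let $\Phi(a)<\infty$, and let $(\delta_i)$ be a summable sequence
of positive numbers. Then there are a point $x$ and a sequence $a_i\to x$ such
that $x$ minimizes $\Phi+\sum_i\delta_i\,d(\cdot,a_i)^2$ over $X$, and the minimum
does not exceed $\Phi(a)$.
\end{lemma}

\section{Error Bounds and Proximal Slopes}\label{S3}

In this section $f:X\to[0,\infty]$ is lower semicontinuous, $f(\bx)=0$ and
$S:=f^{-1}(0)$. The error bound modulus is
\[
\Er f(\bx):=\liminf_{x\to\bx,\ f(x)>0}\frac{f(x)}{d(x,S)}.
\]
At a point $x$ with $0<f(x)<\infty$, the local and nonlocal slopes are
\[
|\nabla f|(x):=\limsup_{u\to x,\ u\ne x}\frac{[f(x)-f(u)]_+}{d(u,x)},\qquad
|\nabla f|^\diamond(x):=\sup_{u\ne x}\frac{[f(x)-f(u)]_+}{d(u,x)}.
\]

\subsection{Proximal slopes and profiles}

Let $\mathcal D$ be the family of functions
$D(u)=\bigl(\sum_i\theta_i\,d(u,a_i)^2\bigr)^{1/2}$, where $(a_i)$ is a bounded
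sequence in $X$, $\theta_i\ge0$ and $\sum_i\theta_i=1$. By Minkowski's inequality,
these functions are $1$-Lipschitz. For $m>0$ and $0<f(x)<\infty$, define the
\emph{proximal $m$-slope}
\begin{equation}\label{ps}
|\nabla f|^{[m]}(x):=\inf\left\{\frac{\mu D(x)}{f(x)}\ \middle|\
0<\mu\le m,\ D\in\mathcal D,\ x\text{ is a local minimizer of }f^2+\mu D^2\right\}.
\end{equation}
It depends only on the values of $f$ in an arbitrarily small neighbourhood of $x$.

\begin{proposition}[Relationships between slopes]\label{P1}
Let $0<f(x)<\infty$.
\begin{enumerate}
\item $|\nabla f|^{[m]}(x)$ is nonincreasing in $m$, and
$|\nabla f|^{[m]}(x)\ge|\nabla f|(x)$.
\item If $X$ is a Hilbert space, then $|\nabla f|^{[m]}(x)$ is the infimum of
$\|p\|$ over all $p\in X$ such that
\begin{equation}\label{jet}
f(u)^2\ge f(x)^2+2f(x)\langle p,u-x\rangle-m\|u-x\|^2
\quad\text{for all $u$ near $x$}.
\end{equation}
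\end{enumerate}
\end{proposition}

\begin{proof}
(i) Monotonicity is clear. Let $\mu$ and $D$ be as in \eqref{ps}. For $u$ near $x$
with $f(u)<f(x)$, we have $f(x)^2-f(u)^2\le\mu(D(u)^2-D(x)^2)$, and so
\[
\frac{f(x)-f(u)}{d(u,x)}\le\mu\,\frac{2D(x)+d(u,x)}{f(x)+f(u)}.
\]
By lower semicontinuity, $|\nabla f|(x)\le\mu D(x)/f(x)$.

(ii) In a Hilbert space, $D(u)^2=\|u-a\|^2+c$ with $a=\sum_i\theta_ia_i$ and
$c\ge0$. If $x$ is a local minimizer of $f^2+\mu D^2$ and $\mu\le m$, then
\eqref{jet} holds with $p=\mu(a-x)/f(x)$, and $\|p\|\le\mu D(x)/f(x)$. Conversely,
\eqref{jet} says that $x$ is a local minimizer of $f^2+m\|\cdot-a\|^2$, where
$a=x+f(x)p/m$. For this $a$ we have $m\|x-a\|/f(x)=\|p\|$.
\end{proof}

A \emph{profile} is a nonincreasing function $\sigma:(0,\infty)\to[0,\infty]$. Its
\emph{value} $V(\sigma)$ is defined by
\begin{equation}\label{V}
w_\sigma(m):=m\exp\left(-\int_0^m\frac{dt}{t+\sigma(t)^2}\right),\qquad
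V(\sigma):=\sup_{m>0}\sqrt{w_\sigma(m)}.
\end{equation}

\begin{lemma}\label{L1}
\begin{enumerate}
\item If $\sigma\not\equiv0$, then $w=w_\sigma$ is positive, nondecreasing and
concave, and $w(m)/m\uparrow1$ as $m\downarrow0$. Its one-sided derivatives are
\begin{equation}\label{dw}
w'_\pm(m)=\frac{w(m)}{m}\cdot\frac{\sigma(m\pm)^2}{m+\sigma(m\pm)^2},
\end{equation}
where the last fraction equals $1$ if $\sigma(m\pm)=\infty$.
\item $V$ is nondecreasing in $\sigma$. If a nondecreasing sequence of profiles
$\sigma_n$ converges almost everywhere to a profile $\sigma$, then
$V(\sigma_n)\to V(\sigma)$.
\item A constant profile $\gamma\in[0,\infty]$ has value $\gamma$. If
$0\le\alpha<\gamma\le\infty$, $0<b<\infty$, $\sigma=\gamma$ on $(0,b)$ and
$\sigma=\alpha$ on $(b,\infty)$, then
\[
V(\sigma)^2=\frac{\alpha^2+b}{1+b/\gamma^2}>\alpha^2 .
\]
In particular, $V(\sigma)>\inf\sigma$ for every nonconstant profile.
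\end{enumerate}
\end{lemma}

\begin{proof}
If $\sigma\not\equiv0$, the integrand in \eqref{V} is bounded and has one-sided
limits. Hence $w$ is locally Lipschitz, $w(m)/m\uparrow1$ as $m\downarrow0$, and
\eqref{dw} holds. Both factors in \eqref{dw} are nonnegative and nonincreasing in
$m$, which completes (i). In (ii), monotonicity and the case $\sigma\equiv0$ are
clear. Otherwise $\sigma_n\not\equiv0$ for large $n$, and
$w_{\sigma_n}(m)\uparrow w_\sigma(m)$ by dominated convergence. In (iii),
integration gives $w_\sigma(m)=m/(1+m/\gamma^2)$ for a positive constant profile,
and
\[
w_\sigma(m)=\frac{m}{m+\alpha^2}\cdot\frac{\alpha^2+b}{1+b/\gamma^2}\qquad(m>b)
\]
for a two-step profile. Let $m\to\infty$. A nonconstant profile majorizes a
two-step profile with $\alpha=\inf\sigma$.
\end{proof}

\subsection{The error bound theorem}

We call a profile $\sigma$ \emph{admissible} for $f$ if there is a $\rho>0$ such
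that every $x$ with $d(x,\bx)<\rho$ and $0<f(x)<\rho$ satisfies at least one of
the following conditions:
\begin{itemize}
\item[(A)] $|\nabla f|^\diamond(x)\ge\sigma(0+)$;
\item[(B)] $|\nabla f|^{[m]}(x)\ge\sigma(m)$ for all $m>0$.
\end{itemize}
The nonlocal and local slope conditions of \cite{Kru15} and
\cite[Corollary 3.5]{CuoKru22} both imply that a \emph{constant} profile is
admissible.

\begin{theorem}\label{T1}
If $X$ is complete, then
\[
\Er f(\bx)=\sup\{V(\sigma)\mid\sigma\text{ is admissible for }f\}.
\]
\end{theorem}

The proof compares $f$ with a radial barrier, a device familiar from viscosity
solutions \cite{CIL92}. The barrier is an envelope of paraboloids whose heights
are given by $w_\sigma$.

\begin{proof}
The zero profile is always admissible. Since
$|\nabla f|^\diamond(x)\ge f(x)/d(x,S)$, so is every constant profile smaller than
$\Er f(\bx)$. This proves the inequality ``$\le$''.

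For the converse, suppose that $\sigma$ is admissible with some $\rho>0$, and that
$\Er f(\bx)<\tau<V(\sigma)$. There is a point $a$ such that, with $R:=d(a,S)$,
\[
f(a)<\tau R,\qquad \max\{2,\tau\}\,d(a,\bx)<\rho .
\]
We shall find a point at which both (A) and (B) fail.

\emph{Step 1: the barrier.} For $\lambda>1$ put
\[
\sigma_\lambda(m):=\lambda^{-1}\min\{\sigma(\lambda^2m),(\lambda-1)^{-1}\}.
\]
These profiles increase almost everywhere to $\sigma$ as $\lambda\downarrow1$. By
Lemma~\ref{L1}(ii), we can fix $\lambda>1$ with $V(\sigma_\lambda)>\tau$. Let
$w:=w_{\sigma_\lambda}$ and $\gamma:=\sigma_\lambda(0+)\in(0,\infty)$. Then
\begin{equation}\label{room}
\sqrt\lambda\,\gamma<\sigma(0+),\qquad
\sqrt\lambda\,\sigma_\lambda(m-)\le\sqrt\lambda\,\sigma_\lambda(m/\lambda)
\le\sigma(\lambda m)\quad(m>0).
\end{equation}
Choose $M>0$ with $w(M)=\tau^2$ and define
\[
\Theta(t):=\sup_{0<m\le M}\frac{R^2w(m)-t^2}{m}\quad(t\ge0),\qquad
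\Theta(\infty):=-\infty .
\]
On $[0,\infty)$, $\Theta$ is a finite, nonincreasing, lower semicontinuous convex
function of $t^2$. It is therefore continuous there, and locally Lipschitz on
$(0,\infty)$. Moreover, $\Theta(0)=R^2$, $\Theta(t)\to-\infty$ as $t\to\infty$,
and $\Theta(t)>0$ if and only if $t<\tau R$.

For $t>0$ the quotient tends to $-\infty$ as $m\downarrow0$, so the supremum is
attained at some $m=m(t)\in(0,M]$. For this $m$,
\begin{equation}\label{sub}
\Theta(t')\ge\Theta(t)+\frac{t^2-t'^2}{m}\quad\text{for all }t'\ge0 .
\end{equation}
The function $\mu\mapsto R^2w(\mu)-t^2-\mu\Theta(t)$ is nonpositive on $(0,M]$ and
vanishes at $m$. Hence $R^2w'_-(m)\ge\Theta(t)$. With $c:=\sigma_\lambda(m-)$,
formula \eqref{dw} turns this into $(t^2+m\Theta(t))c^2\ge m(m+c^2)\Theta(t)$,
that is,
\begin{equation}\label{key}
m^2\,\Theta(t)\le t^2\sigma_\lambda(m-)^2 .
\end{equation}
If $\Theta$ is differentiable at $t\in(0,\tau R)$, then $\Theta'(t)=-2t/m$ by
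\eqref{sub}, and $(\sqrt\Theta)'(t)\le-1/\gamma$ by \eqref{key}. Integration gives
\begin{equation}\label{lip}
\sqrt{\Theta(t')}-\sqrt{\Theta(t)}\ge\frac{t-t'}{\gamma}
\qquad(0\le t'\le t<\tau R).
\end{equation}

\emph{Step 2: the contact point.} The function $\Phi(u):=d(u,a)^2-\Theta(f(u))$ is
lower semicontinuous and bounded below by $-R^2$, and $\Phi(a)<0$. Apply
Lemma~\ref{BP} with $\sum_i\delta_i=\lambda-1$, and put
\[
Q(u):=d(u,a)^2+\sum_i\delta_i\,d(u,a_i)^2 .
\]
Then $Q=\lambda D^2$ with $D\in\mathcal D$. The point $x$ given by the lemma
satisfies, with $t:=f(x)$,
\begin{equation}\label{touch}
Q(x)<\Theta(t),\qquad Q(u)-Q(x)\ge\Theta(f(u))-\Theta(t)\quad(u\in X).
\end{equation}
The first inequality gives $d(x,a)<R$ and $\Theta(t)>0$. Hence $x\notin S$ and
$0<t<\tau R$. As $R\le d(a,\bx)$, we get $d(x,\bx)<\rho$ and $0<f(x)<\rho$.

\emph{Step 3: condition \textup{(B)} fails at $x$.} Let $m=m(t)$. By \eqref{sub}
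and \eqref{touch},
\[
f(u)^2+mQ(u)\ge t^2+mQ(x)\quad(u\in X),
\]
so $x$ minimizes $f^2+\lambda mD^2$. Using \eqref{touch}, \eqref{key} and
\eqref{room} in turn, we obtain
\[
|\nabla f|^{[\lambda m]}(x)\le\frac{\sqrt\lambda\,m\sqrt{Q(x)}}{t}
<\frac{\sqrt\lambda\,m\sqrt{\Theta(t)}}{t}
\le\sqrt\lambda\,\sigma_\lambda(m-)\le\sigma(\lambda m).
\]

\emph{Step 4: condition \textup{(A)} fails at $x$.} Let $f(u)=t'<t$ and
$\Delta:=\Theta(t')-\Theta(t)\ge0$. The function $\sqrt Q$ is
$\sqrt\lambda$-Lipschitz, and $s\mapsto\sqrt{s+\Delta}-\sqrt s$ is nonincreasing.
By \eqref{touch} and \eqref{lip},
\[
\sqrt\lambda\,d(u,x)\ge\sqrt{Q(x)+\Delta}-\sqrt{Q(x)}
\ge\sqrt{\Theta(t')}-\sqrt{\Theta(t)}\ge\frac{t-t'}{\gamma}.
\]
Thus $|\nabla f|^\diamond(x)\le\sqrt\lambda\,\gamma<\sigma(0+)$. Steps 2--4
contradict the admissibility of $\sigma$.
\end{proof}

Two natural choices of profile involve only local slopes. For $m>0$ and
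$0<\gamma<\infty$, put
\begin{align*}
\sigma_f(m)&:=\liminf_{x\to\bx,\ f(x)\downarrow0}|\nabla f|^{[m]}(x),\\
\sigma_f^\gamma(m)&:=\min\Bigl\{\gamma,\
\liminf_{x\to\bx,\ 0<f(x)<\gamma d(x,\bx)}|\nabla f|^{[m]}(x)\Bigr\}.
\end{align*}

\begin{corollary}\label{C1}
If $X$ is complete, then
$\Er f(\bx)\ge\sup_{\gamma>0}V(\sigma_f^\gamma)\ge V(\sigma_f)$.
\end{corollary}

\begin{proof}
Fix $\gamma$. Let
$\sigma_n(m):=\bigl(\sigma_f^\gamma(2^{-n}\lceil2^nm\rceil)-1/n\bigr)_+$ for
$m\le n$, and $\sigma_n(m):=0$ for $m>n$. Consider a point $x$ near $\bx$ with
$0<f(x)<\infty$. If $f(x)\ge\gamma d(x,\bx)$, then
$|\nabla f|^\diamond(x)\ge\gamma\ge\sigma_n(0+)$. Otherwise, provided that $x$ is
close enough to $\bx$, the inequality $|\nabla f|^{[m]}(x)\ge\sigma_n(m)$ holds at
the finitely many points $m=j2^{-n}\le n$. By monotonicity it then holds for all
$m$. So $\sigma_n$ is admissible. Since $\sigma_n\uparrow\sigma_f^\gamma$ almost
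everywhere, Theorem~\ref{T1} and Lemma~\ref{L1}(ii) give the first inequality. The
second follows from $\sigma_f^\gamma\ge\min\{\gamma,\sigma_f\}$ and
Lemma~\ref{L1}(ii).
\end{proof}

\section{Nonlinear Metric Subregularity}\label{S4}

\subsection{The residual function}

Following Ngai and Th\'era \cite{NgaThe08}, we pass from $F$ to the lower
semicontinuous envelope of its residual. From now on,
\begin{equation}\label{res}
f(x):=\lim_{\varepsilon\downarrow0}\
\inf\{g(v)\mid(u,v)\in\gph F,\ d(u,x)<\varepsilon\}.
\end{equation}
We use two sets of assumptions.
\begin{itemize}
\item[(H0)] $X$ is complete, and $\by\in F(x)$ for all $x$ near $\bx$ with
$f(x)=0$.
\item[(H1)] $X$ and $Y$ are complete, $\gph F$ is locally closed near $(\bx,\by)$,
$g$ is continuous, and $g(y_k)\to0$ implies $y_k\to\by$.
\end{itemize}
The assumptions under which \eqref{kr} is proved in \cite{Kru16} imply (H1), and
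(H1) implies (H0).

Under (H0), the sets $f^{-1}(0)$ and $F^{-1}(\by)$ coincide near $\bx$, and so do
the distances to them. Distance functions are continuous. Hence, on a small open
ball around $\bx$, the inequality $\tau d(x,F^{-1}(\by))\le g(y)$ holds for all $x$
and all $y\in F(x)$ if and only if $\tau d(x,f^{-1}(0))\le f(x)$ holds for all
$x$. Therefore
\begin{equation}\label{sr=er}
\sr_g[F]=\Er f(\bx).
\end{equation}
We define the \emph{strict proximal $g$-slope} and the \emph{modified strict
proximal $g$-slope} of $F$ at $(\bx,\by)$ by
\[
\sF^{\rm p}_g:=V(\sigma_f),\qquad
\sF^{{\rm p}+}_g:=\sup_{\gamma>0}V(\sigma_f^\gamma).
\]

\begin{proposition}[Relationships between slopes]\label{P2}
Suppose that \textup{(H1)} holds.
\begin{enumerate}
\item $\displaystyle\sF_g^\diamond\le
\liminf_{x\to\bx,\ f(x)\downarrow0}|\nabla f|^\diamond(x)$.
\item $\sF_g\le\sigma_f(m)$ for all $m>0$.
\item If $0<\gamma<\sF_g^+$, then $\sigma_f^\gamma\equiv\gamma$.
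\end{enumerate}
\end{proposition}

\begin{proof}
Fix $0<\gamma<\gamma'$ and $\rho>0$. Let $x$ be a point with $f(x)>0$ and either
$|\nabla f|(x)<\gamma$ or $|\nabla f|^\diamond(x)<\gamma$. There is an
$r\in(0,\infty]$, with $r=\infty$ in the second case, such that
$f(u)+\gamma d(u,x)\ge f(x)$ whenever $d(u,x)\le r$. Put
\[
\Psi(u,v):=g(v)+\gamma d(u,x),\qquad
\Gamma:=\{(u,v)\in\gph F\mid d(u,x)\le r,\ \Psi(u,v)\le2f(x)\}.
\]
If $d(x,\bx)$ and $f(x)$ are small enough, then by (H1) the set $\Gamma$ is
complete for $d_\rho$, and its points satisfy $d(u,\bx)<\rho$ and $d(v,\by)<\rho$.
By \eqref{res}, $\inf_\Gamma\Psi=f(x)$, and there is a minimizing sequence whose
first components tend to $x$. The Ekeland principle gives points
$(x_k,y_k)\in\Gamma$ with $x_k\to x$ and $g(y_k)\to f(x)$ which minimize
$\Psi+(\gamma'-\gamma)d_\rho(\cdot,(x_k,y_k))$ over $\Gamma$. They then minimize
this function over all $(u,v)\in\gph F$ with $d(u,x)\le r$. For all such $(u,v)$,
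\[
g(y_k)-g(v)\le\gamma'd_\rho((u,v),(x_k,y_k)).
\]
For large $k$, therefore, $|\nabla F|_{g,\rho}(x_k,y_k)\le\gamma'$ in the first
case and $|\nabla F|^\diamond_{g,\rho}(x_k,y_k)\le\gamma'$ in the second. Also
$f(x_k)>0$ by lower semicontinuity, so $(x_k,y_k)$ takes part in the infimum in
\eqref{op}.

If the right-hand side of (i) is less than $\gamma$, such points $x$ exist for
every $\rho$, and $\sF_g^\diamond\le\gamma'$. This proves (i). In view of
Proposition~\ref{P1}(i), the same argument proves (ii). If
$\sigma_f^\gamma(m)<\gamma$ for some $m$, we can also require
$f(x)<\gamma d(x,\bx)$. Then $g(y_k)<\gamma d(x_k,\bx)$ for large $k$, so
$\sF_g^+\le\gamma'$ for every $\gamma'>\gamma$. This proves (iii).
\end{proof}

\subsection{Criteria of metric $g$-subregularity}

\begin{theorem}\label{T2}
Suppose that \textup{(H0)} holds and $f$ is given by \eqref{res}.
\begin{enumerate}
\item $\sr_g[F]=\sup\{V(\sigma)\mid\sigma\text{ is admissible for }f\}$.
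\item $\sr_g[F]\ge\sF^{{\rm p}+}_g\ge\sF^{\rm p}_g$.
\end{enumerate}
Suppose in addition that \textup{(H1)} holds.
\begin{enumerate}\setcounter{enumi}{2}
\item $\sF^{{\rm p}+}_g\ge\sF_g^+$ and $\sF^{\rm p}_g\ge\sF_g$. The last
inequality is strict unless $\sigma_f$ is constant.
\item If $b>0$ and $\sigma_f=\infty$ on $(0,b)$, then
$\sr_g[F]^2\ge\sF_g^{\,2}+b$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from \eqref{sr=er}, Theorem~\ref{T1} and
Corollary~\ref{C1}. Parts (iii) and (iv) follow from (ii),
Proposition~\ref{P2}(ii),(iii) and Lemma~\ref{L1}(ii),(iii).
\end{proof}

\begin{remark}
By Proposition~\ref{P2}(i), every constant profile smaller than $\sF_g^\diamond$
is admissible through condition (A) alone. Thus Theorem~\ref{T2}(i) contains the
inequality $\sr_g[F]\ge\sF_g^\diamond$, which is the nontrivial half of
\cite[Theorems 4.1 and 5.1]{Kru16}.
\end{remark}

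Every nonzero profile has a positive value. For a qualitative conclusion it is
therefore enough to test one arbitrarily small curvature.

\begin{corollary}[Qualitative criterion]
Suppose that \textup{(H0)} holds and that, for some $\varepsilon>0$,
\[
|\nabla f|^{[\varepsilon]}(x)\ge\varepsilon\quad\text{whenever}\quad
d(x,\bx)<\varepsilon,\ \ 0<f(x)<\varepsilon\,d(x,\bx).
\]
Then $F$ is metrically $g$-subregular at $(\bx,\by)$.
\end{corollary}

\begin{proof}
We have $\sigma_f^\varepsilon=\varepsilon$ on $(0,\varepsilon]$. Apply
Theorem~\ref{T2}(ii).
\end{proof}

The next criterion is stated directly on the graph of $F$.

\begin{corollary}[Dual quantitative criterion]\label{C3}
Suppose that \textup{(H1)} holds, $X$ is a Hilbert space, $Y$ is a
finite-dimensional normed space, and $\sigma$ is a profile. Assume that
$\|p\|\ge\sigma(m)$ whenever $(x,y)\in\gph F$ lies in a fixed neighbourhood of
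$(\bx,\by)$, $x\notin F^{-1}(\by)$, $m>0$, $p\in X$ and
\begin{equation}\label{dual}
g(v)^2\ge g(y)^2+2g(y)\langle p,u-x\rangle-m\|u-x\|^2
\quad\text{for all $(u,v)\in\gph F$ near $(x,y)$}.
\end{equation}
Then $\sr_g[F]\ge V(\sigma)$.
\end{corollary}

\begin{proof}
Let $d(x,\bx)$ and $f(x)>0$ be small. By (H1) and compactness of closed balls in
$Y$, there is a $y\in F(x)$ close to $\by$ with $g(y)=f(x)$. Since $g(v)\ge f(u)$
on $\gph F$, inequality \eqref{jet} implies \eqref{dual}. By
Proposition~\ref{P1}(ii), condition (B) holds at $x$. So $\sigma$ is admissible.
\end{proof}

If $g$ is differentiable at $y$, then \eqref{dual} implies that
$(p,-\nabla g(y))$ is a Fr\'echet normal to $\gph F$ at $(x,y)$, that is,
$p\in D^*F(x,y)(\nabla g(y))$. The coderivative criteria of \cite{Kru16} require
one lower bound for all elements of this set. In Corollary~\ref{C3} the bound
depends on the curvature, and it may be zero for all large $m$.

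\begin{example}
The gain is present already for linear subregularity. Let $g(y)=|y|$, take the
origin as the reference point, and define $F:\R^2\to\R$ by
\[
F(s,t):=(s^4-t^2)_+/s^2\quad(s\ne0),\qquad F(0,t):=0 .
\]
Then $f=F$. Along $t=0$, both the gradient and $F(s,t)/\|(s,t)\|$ tend to zero, so
$\sF_g=\sF_g^+=0$. At a point where $f>0$, put $\theta:=t/s^2$. Restricting
\eqref{jet} to the variable $t$ gives $\|p\|\ge2|\theta|$ and
$\frac12\partial_t^2(f^2)=6\theta^2-2\ge-m$. Hence the profile with
$\sigma(m)^2=\frac23(2-m)_+$ is admissible, and
\[
\sr_g[F]^2\ge2\exp\left(-\int_0^2\frac{3\,dm}{m+4}\right)=\frac{16}{27}.
\]
The true modulus is $1$.
\end{example}

\begin{remark}
Our comparison with \cite{Kru16} leaves out the \emph{approximate} strict
subdifferential slopes of that article. For nonsmooth $g$ they can exceed the
modulus, contrary to \cite[Proposition 4.3(i)]{Kru16}. They are built from the
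norms of elements of $D^*F(x,y)(\partial g(y')+\rho\mathbb B^*)$, where $y'\to y$
with $(x,y)$ fixed. Let $X=\R$, let $g$ be the maximum norm on $Y=\R^2$, and let
\[
F(x):=x^2(1,1)+\bigl(\R_+(1,-2)\cup\R_+(-2,1)\bigr).
\]
The graph is closed and $d(0,F(x))=x^2$, so $\sr_g[F]=0$ at the origin. Let
$x\ne0$ and $D^*F(x,y)(y^*)\ne\emptyset$. Then $-y^*$ is a Fr\'echet normal to
$F(x)$ at $y$. If $y$ is the vertex, this gives $y_1^*+y_2^*\le0$, whereas every
subgradient of $g$ near $y$ has coordinate sum $1$. If $y$ is another point of the
first ray, then $y_1^*-2y_2^*=0$, whereas the subgradients of $g$ near $y$ lie on
the segment from $(1,0)$ to $(0,-1)$, on which this form is at least $1$. The
second ray is symmetric. For $\rho<1/2$ and $y'$ near $y$, the sets in question
are thus empty, and the approximate slopes are infinite. The primal relations
\eqref{kr} are not affected.
\end{remark}

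\subsection{Optimality of the estimate}

The functional $V$ cannot be replaced by a larger one.

\begin{theorem}\label{T3}
Let $X$ be a Hilbert space with $\dim X\ge2$. Let $g(y)=\varphi(|y|)$ on $\R$,
where $\varphi:\R_+\to\R_+$ is continuous and strictly increasing with
$\varphi(0)=0$. For every profile $\sigma$ with $0<V(\sigma)<\infty$ there is a
continuous $F:X\to\R$ with $F(0)=0$ such that, at $(0,0)$,
\[
\sigma_f=\sigma\ \text{almost everywhere},\qquad
\sr_g[F]=\sF^{\rm p}_g=V(\sigma),\qquad \sF_g^+\le\inf\sigma .
\]
\end{theorem}

\begin{proof}
Let $w:=w_\sigma$, $w(0):=0$, $\tau:=V(\sigma)$ and
\[
K(\xi):=\sup_{\mu\ge0}\,(w(\mu)-\mu\xi)\quad(\xi\ge0),\qquad
f_0(x):=\sqrt{K(\|x\|^2)}.
\]
The function $K$ is convex, nonincreasing and lower semicontinuous, hence
continuous. By Lemma~\ref{L1}(i), $K(0)=\tau^2$, $K>0$ on $[0,1)$, and $K=0$ on
$[1,\infty)$. We claim that
\begin{equation}\label{rad}
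|\nabla f_0|^{[m]}(x)\ge\sigma(m+)\qquad(\|x\|<1,\ m>0).
\end{equation}
Let $p$ satisfy \eqref{jet} for $f_0$. Then $x$ is a local minimizer of
$u\mapsto K(\|u\|^2)+m\|u-a\|^2$, where $a=x+f_0(x)p/m$. Put $\xi:=\|x\|^2$. We
first find a $\mu\in(0,m]$ such that
\begin{equation}\label{mu}
K(\eta)+\mu\eta\ge K(\xi)+\mu\xi\quad(\eta\ge0),\qquad
\|p\|^2K(\xi)\ge\mu^2\xi .
\end{equation}
If $x=0$, averaging over $u$ and $-u$ gives the first inequality with $\mu=m$ for
small $\eta$, and convexity extends it to all $\eta$. The second is trivial. If
$x\ne0$, then $\langle a,\cdot\rangle$ has a local maximum at $x$ on the sphere
$\|u\|=\|x\|$. As $\dim X\ge2$, this forces $a=\theta x$ with $\theta\ge0$. Along
the ray through $x$, the function
$\eta\mapsto K(\eta)+m(\sqrt\eta-\theta\sqrt\xi)^2$ has a local minimum at $\xi$.
So $-\mu$ is a subgradient of $K$ at $\xi$, where $\mu:=m(1-\theta)\le m$. We have
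$\mu>0$ because $K(\xi)>K(1)$, and $f_0(x)p=-\mu x$. This proves \eqref{mu}.

For $\eta:=w'_+(\mu)$, concavity of $w$ gives $K(\eta)+\mu\eta=w(\mu)$. By
\eqref{mu}, $K(\xi)\le w(\mu)-\mu\xi$. So the supremum defining $K(\xi)$ is
attained at $\mu$, and therefore
\[
w(\mu)=K(\xi)+\mu\xi,\qquad w'_+(\mu)\le\xi<w(\mu)/\mu .
\]
By \eqref{dw}, $c:=\sigma(\mu+)$ is finite and
$(K(\xi)+\mu\xi)c^2\le\mu(\mu+c^2)\xi$, that is, $K(\xi)c^2\le\mu^2\xi$. Together
with \eqref{mu}, this gives $\|p\|\ge c\ge\sigma(m+)$ and proves \eqref{rad}.

Now fix a unit vector $e$, put $z_j:=2^{-j}e$ and $r_j:=4^{-j-1}$, and define
\[
f(x):=\sum_{j\ge j_0}r_j\,f_0\Bigl(\frac{x-z_j}{r_j}\Bigr),\qquad
F:=\varphi^{-1}\circ f,
\]
where $j_0\ge1$ is such that $\tau r_{j_0}<\sup\varphi$. The summands have
disjoint supports. The function $f$ is continuous and is the residual \eqref{res}
of $F$. Inequality \eqref{jet} is invariant under the translations and rescalings
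used here, so \eqref{rad} gives $\sigma_f(m)\ge\sigma(m+)$. Since
$f(z_j)=\tau r_j$ and $d(z_j,f^{-1}(0))=r_j$, Theorem~\ref{T2}(ii) yields
\[
\tau\ge\sr_g[F]\ge V(\sigma_f)\ge V(\sigma)=\tau .
\]
The ratio $w_{\sigma_f}/w_\sigma$ is nondecreasing, is at least $1$, and tends to
$1$ at infinity. It is thus constant, and $\sigma_f=\sigma$ almost everywhere.
Finally, $f(x)/\|x\|\to0$ as $x\to0$, so
$\sigma_f^\gamma=\min\{\gamma,\sigma_f\}$ for all $\gamma$. By
Proposition~\ref{P2}(iii), $\sF_g^+\le\inf\sigma_f=\inf\sigma$.
\end{proof}

\section{H\"older Metric Subregularity of Order $1/2$}\label{S5}

In this section $X\ne\{0\}$ and $Y$ are Hilbert spaces, $\by=0$ and
$g(y)=\|y\|^{1/2}$. For a bounded self-adjoint operator $A$, put
\[
b(A):=(-\min\spec A)_+,\qquad \ell(A):=\inf\bigl(\spec A\cap(0,\infty)\bigr).
\]
For a $C^2$ function $h:X\to\R$ with $h(\bx)=0$, put
\[
\alpha(h):=\liminf_{x\to\bx,\ h(x)>0}\frac{\|\nabla h(x)\|}{2\sqrt{h(x)}}.
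\]
The inequality $h(x)\le0$ corresponds to $F(x):=h(x)+\R_+$, for which (H1) holds
and $f=\sqrt{h_+}$. If $h(x)>0$, then $2\sqrt y\,|\nabla F|_{g,\rho}(x,y)$ equals
$\min\{\|\nabla h(x)\|,1/\rho\}$ for $y=h(x)$, and $1/\rho$ for $y>h(x)$. Hence
$\sF_g=\alpha(h)$.

\begin{theorem}\label{T4}
Let $h:X\to\R$ be of class $C^2$, $h(\bx)=0$, $F(x)=h(x)+\R_+$ and
$A:=\frac12\nabla^2h(\bx)$.
\begin{enumerate}
\item $\displaystyle\sr_g[F]=\sF^{\rm p}_g=\sqrt{\sF_g^{\,2}+b(A)}$.
\item If $\nabla h(\bx)=0$, then $\sF_g^{\,2}$ equals either $0$ or $\ell(A)$. It
equals $\ell(A)$ if $A$ is invertible.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\alpha:=\alpha(h)$ and $b:=b(A)$.

(i) If $h(x)>0$ and \eqref{jet} holds, then $p=\nabla h(x)/(2\sqrt{h(x)})$ and
$\frac12\nabla^2h(x)+mI$ is positive semidefinite. For $m<b$ the latter fails at
all $x$ near $\bx$. So $\sigma_f\ge\alpha$ everywhere and $\sigma_f=\infty$ on
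$(0,b)$. By Theorem~\ref{T2}(ii) and Lemma~\ref{L1},
$\sr_g[F]\ge\sF^{\rm p}_g\ge\sqrt{\alpha^2+b}$.

It remains to show that $\sr_g[F]^2\le\alpha^2+b$, and we may assume
$\alpha<\infty$. Choose $x_k\to\bx$ with $h(x_k)>0$ and $\|p_k\|\to\alpha$, where
$t_k:=\sqrt{h(x_k)}$ and $p_k:=\nabla h(x_k)/(2t_k)$. As $k\to\infty$, uniformly
for $v$ in bounded sets,
\begin{align}
t_k^{-2}h(x_k+t_kv)&=1+2\langle p_k,v\rangle+\langle Av,v\rangle+o(1),\label{tay}\\
(2t_k)^{-1}\nabla h(x_k+t_kv)&=p_k+Av+o(1).\notag
\end{align}
By the definition of $\alpha$, we have
$\|\nabla h(u)\|^2\ge4\alpha^2h(u)-o(|h(u)|)$ as $u\to\bx$. Therefore
\[
\|p_k+Av\|^2\ge\alpha^2\bigl(1+2\langle p_k,v\rangle+\langle Av,v\rangle\bigr)-o(1).
\]
Put $e_k:=Ap_k-\alpha^2p_k$ and $C:=1+\|A\|^2+\alpha^2\|A\|$. Since
$\|p_k\|\to\alpha$, the last inequality gives
$2\langle e_k,v\rangle+C\|v\|^2\ge-o(1)$. Taking $v=-e_k/C$, we conclude that
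\begin{equation}\label{eig}
Ap_k-\alpha^2p_k\to0 .
\end{equation}
Let $\beta>b$ and $c:=\alpha^2+\beta$. The operator $B:=A+\beta I$ is positive
semidefinite, and $Bp_k=cp_k+o(1)$ by \eqref{eig}. Hence
\[
0\le\langle B(v+p_k/c),v+p_k/c\rangle
=\langle Av,v\rangle+\beta\|v\|^2+2\langle p_k,v\rangle+\alpha^2/c+o(1).
\]
Substituting this into \eqref{tay}, we get
\[
t_k^{-2}h(x_k+t_kv)\ge\beta\,(c^{-1}-\|v\|^2)-o(1)
\]
uniformly on bounded sets. So $\liminf_k d(x_k,F^{-1}(0))/t_k\ge c^{-1/2}$, and
$\sr_g[F]^2\le c$. Let $\beta\downarrow b$.

(ii) If $\langle Av,v\rangle>0$, the points $\bx+tv$ with $t\downarrow0$ show that
$\alpha^2\le\|Av\|^2/\langle Av,v\rangle$. Applying this to approximate
eigenvectors gives $\alpha^2\le\ell(A)$, which settles the case $\alpha=\infty$.
If $0<\alpha<\infty$, then $\alpha^2\in\spec A$ by \eqref{eig}, so
$\alpha^2=\ell(A)$. If $A$ is invertible, then near $\bx$ the norm
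$\|\nabla h(x)\|$ is at least a positive multiple of $\|x-\bx\|$, while
$h(x)=O(\|x-\bx\|^2)$. Hence $\alpha>0$.
\end{proof}

At a local minimizer of $h$ we have $b(A)=0$. Part (i) then reduces to the equality
of the quadratic growth and Polyak--{\L}ojasiewicz constants, which was proved on
finite-dimensional manifolds in \cite{RebBou23}. An alignment of the gradient with
eigenvectors of the Hessian, similar to \eqref{eig}, is also used there.

\begin{example}
Let $X=\R^3$ and $\bx=0$. For $h(x)=x_1^2-x_2^2$ we have $\sF_g=\sF_g^+=1$, while
Theorem~\ref{T4} gives the modulus $\sqrt2$. For $h(x)=x_1^2-x_2^2+x_3^4$, the
points of the third axis show that $\sF_g=\sF_g^+=0$, while the modulus is $1$.
The two Hessians at the origin coincide, so both alternatives in part (ii) occur
for the same $A$.
\end{example}

The Lyapunov--Schmidt reduction extends the formula to systems of equations.

\begin{corollary}[Equations of corank one]
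Let $G:X\to Y$ be of class $C^2$ with $G(\bx)=0$. Suppose that the range of
$G'(\bx)$ is $e^\perp$ for a unit vector $e$, and that $Z:=\ker G'(\bx)\ne\{0\}$.
Let $A$ be the self-adjoint operator on $Z$ with
$\langle Az,z\rangle=\frac12\langle e,G''(\bx)(z,z)\rangle$. Then
\[
\sr_g[G]^2=\min\{a_++b(A),\ a_-+b(-A)\},
\]
where $a_\pm\in\{0,\ell(\pm A)\}$. If $A$ is invertible, then
$a_\pm=\ell(\pm A)$.
\end{corollary}

\begin{proof}
Let $\Pi$ and $P$ be the orthogonal projections onto $Z$ and $e^\perp$. The mapping
$\Xi(x):=(\Pi(x-\bx),PG(x))$ is a $C^2$ diffeomorphism near $\bx$. For $z\in Z$
near $0$, put $\chi(z):=\Xi^{-1}(z,0)$ and $h(z):=\langle e,G(\chi(z))\rangle$.
Then $\chi'(0)$ is the inclusion of $Z$ into $X$, $\nabla h(0)=0$ and
$\nabla^2h(0)=2A$. Near $\bx$ we have $G^{-1}(0)=\chi(h^{-1}(0))$, and so
\[
\|G(\chi(z))\|=|h(z)|,\qquad d(\chi(z),G^{-1}(0))=(1+o(1))\,d(z,h^{-1}(0))
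\quad(z\to0).
\]
This gives $\sr_g[G]\le\sr_g[h]$. For $x\to\bx$ and $z:=\Pi(x-\bx)$, we have
$\|x-\chi(z)\|=O(\|G(x)\|)=o(\|G(x)\|^{1/2})$. The derivative of
$\langle e,G(\cdot)\rangle$ vanishes at $\bx$, so also
$|h(z)|\le(1+o(1))\|G(x)\|$. This gives $\sr_g[G]\ge\sr_g[h]$.

By the intermediate value theorem, $d(z,h^{-1}(0))=d(z,\{\pm h\le0\})$ when
$\pm h(z)>0$. Hence $\sr_g[h]$ is the smaller of the moduli of $h+\R_+$ and
$-h+\R_+$. Theorem~\ref{T4}, whose proof is local, gives the result with
$a_\pm=\alpha(\pm h)^2$.
\end{proof}

\begin{remark}\label{R3}
The class $C^2$ in Theorem~\ref{T4} cannot be enlarged to $C^{1,1}$. Let
$\psi(t):=3t^2-2t^3$ on $[0,1]$ and $\psi(t):=1$ for $t\ge1$. For $j\ge1$ let
$r_j:=8^{-j}$ and $I_j:=(2^{-j},2^{-j}+L_jr_j)$. Put
$h(x):=r_j^2\psi(d(x,\R\setminus I_j)/r_j)$ on $I_j$, and $h:=0$ elsewhere. The
choices $L_j=3$ and $L_j=j+2$ both give $C^{1,1}$ functions, and the moduli of
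$h+\R_+$ at the origin are $2/3$ and $0$, respectively. On each $I_j$ the two
functions have the same germs up to translation. So no lower limit of a
translation-invariant local quantity, taken over points with $h>0$, equals the
modulus in both cases. Here $\sigma_f\equiv0$ for both functions.
\end{remark}

\section{Conclusions}\label{S6}

The slope characterization of nonlinear metric subregularity is the constant case
of a more general statement, in which the required slope depends on the curvature
of the residual. The general statement holds in complete metric spaces and gives
the estimate \eqref{main}, which is optimal for each profile of positive finite
value. The resulting local slopes dominate the local primal slopes of
\cite{Kru16}. For $C^2$ inequalities and H\"older order $1/2$, they coincide with
the modulus.

\begin{thebibliography}{99}

\bibitem{Iof00}
A.~D. Ioffe, Metric regularity and subdifferential calculus.
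Russian Math. Surveys 55 (2000), 501--558.

\bibitem{AzeCor04}
D.~Az\'e, J.-N. Corvellec, Characterizations of error bounds for lower
semicontinuous functions on metric spaces.
ESAIM Control Optim. Calc. Var. 10 (2004), 409--425.

\bibitem{Kru15}
A.~Y. Kruger, Error bounds and metric subregularity.
Optimization 64 (2015), 49--79.

\bibitem{Kru16}
A.~Y. Kruger, Nonlinear metric subregularity.
J. Optim. Theory Appl. 171 (2016), 820--855.
Statements are cited from arXiv:1502.06159.

\bibitem{ZheZhu16}
X.~Y. Zheng, J.~Zhu, Generalized metric subregularity and regularity with respect
to an admissible function. SIAM J. Optim. 26 (2016), 535--563.

\bibitem{AzeCor17}
D.~Az\'e, J.-N. Corvellec, Nonlinear error bounds via a change of function.
J. Optim. Theory Appl. 172 (2017), 9--32.

\bibitem{KLYZ19}
A.~Y. Kruger, M.~A. L\'opez, X.~Yang, J.~Zhu, H\"older error bounds and H\"older
calmness with applications to convex semi-infinite optimization.
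Set-Valued Var. Anal. 27 (2019), 995--1023.

\bibitem{CuoKru22}
N.~D. Cuong, A.~Y. Kruger, Error bounds revisited.
Optimization 71 (2022), 1021--1053. Statements are cited from arXiv:2012.03941.

\bibitem{NgZhe00}
K.~F. Ng, X.~Y. Zheng, Global error bounds with fractional exponents.
Math. Program. 88 (2000), 357--370.

\bibitem{WuYe03}
Z.~Wu, J.~J. Ye, First-order and second-order conditions for error bounds.
SIAM J. Optim. 14 (2003), 621--645.

\bibitem{HuaNg04}
L.~R. Huang, K.~F. Ng, On first- and second-order conditions for error bounds.
SIAM J. Optim. 14 (2004), 1057--1073.

\bibitem{Gfr11}
H.~Gfrerer, First order and second order characterizations of metric subregularity
and calmness of constraint set mappings. SIAM J. Optim. 21 (2011), 1439--1474.

\bibitem{NgaTin15}
H.~V. Ngai, P.~N. Tinh, Metric subregularity of multifunctions: first and second
order infinitesimal characterizations. Math. Oper. Res. 40 (2015), 703--724.

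\bibitem{RebBou23}
Q.~Rebjock, N.~Boumal, Fast convergence to non-isolated minima: four equivalent
conditions for $C^2$ functions. arXiv:2303.00096.

\bibitem{BorPre87}
J.~M. Borwein, D.~Preiss, A smooth variational principle with applications to
subdifferentiability and to differentiability of convex functions.
Trans. Amer. Math. Soc. 303 (1987), 517--527.

\bibitem{LiShi00}
Y.~Li, S.~Shi, A generalization of Ekeland's $\varepsilon$-variational principle
and its Borwein--Preiss smooth variant.
J. Math. Anal. Appl. 246 (2000), 308--319.

\bibitem{BorZhu05}
J.~M. Borwein, Q.~J. Zhu, Techniques of Variational Analysis.
Springer, New York, 2005.

\bibitem{CIL92}
M.~G. Crandall, H.~Ishii, P.-L. Lions, User's guide to viscosity solutions of
second order partial differential equations.
Bull. Amer. Math. Soc. 27 (1992), 1--67.

\bibitem{NgaThe08}
H.~V. Ngai, M.~Th\'era, Error bounds in metric spaces and application to the
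perturbation stability of metric regularity. SIAM J. Optim. 19 (2008), 1--20.

\end{thebibliography}
\end{document}
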